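\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\Cov}{Cov}

\title{A thinning proof of the sharp minimax exponent for latent
proportions in bivariate Poisson mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider pairs of Poisson counts with latent means $SU$ and $S(1-U)$,
where $(S,U)$ has an arbitrary law on $[a,b]\times[0,1]$ and
$0<a<b<\infty$. Ali recently determined the leading logarithmic exponent
of the minimax squared-error risk for estimating $\E[U]$. We give a short
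elementary proof of this theorem. For the lower bound, each observation is
generated by thinning a Poisson number of points. Two explicit mixing laws
then produce exactly the same data distribution unless some unit has more
than $m$ points. This replaces both the duality argument and the
total-variation computation of the original proof. For the upper bound, we
weight the observed proportions by the bounded Chebyshev weights of Wu and
Yang, and control the variance with the binomial theorem. The same two
constructions also give short proofs of Ali's theorems on covariance
testing and adaptation.
\end{abstract}

\noindent\textbf{MSC2020:} Primary 62G05; secondary 62G20, 62C20.

\noindent\textbf{Keywords:} Poisson mixtures, latent proportions, Poisson
thinning, minimax risk, Chebyshev polynomials.

\section{Introduction}\label{sec:introduction}

When events of two types are counted on many units, the pooled share of the
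first type gives most weight to the busiest units. It can therefore differ
from the share in an average unit. The latter is harder to estimate,
because it also involves the units in which no event was recorded.

Ali \cite{Ali2026} studied this problem in the following model. The latent
pairs $(S_i,U_i)$, $i=1,\ldots,n$, are drawn independently from a law $Q$.
Given these pairs, one observes independent counts
\begin{equation}\label{eq:model}
X_{i1}\sim\Pois(S_iU_i),\qquad X_{i2}\sim\Pois\{S_i(1-U_i)\}.
\end{equation}
The law $Q$ ranges over the class $\mathcal Q(a,b)$ of all probability
measures on $[a,b]\times[0,1]$, with $0<a<b<\infty$ known. The target is
the mean latent composition $\theta(Q)=\E_Q[U]$. The main theorem of
\cite{Ali2026} states that its minimax squared-error risk $R_n^*(a,b)$
satisfies
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{-\log R_n^*(a,b)}{\log n/\log\log n}
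=2\log\left(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\right).
\end{equation}

To our knowledge, the only earlier proof of \eqref{eq:main} is the original
one. Its lower bound solves a best approximation problem by the alternation
theorem, obtains an extremal signed measure from the Hahn--Banach and Riesz
theorems, and forms two mixing laws from the Jordan decomposition. The
total-variation distance between the count laws is then estimated by a
Taylor expansion at small counts and a tail bound at large counts. Its
upper bound estimates latent moments by factorial statistics. The variance
is controlled through a product formula for falling factorials and a
recursion for Chebyshev coefficients.

The closest precedent for the method is the work of Wu and Yang
\cite{WuYang2019} on support size. Their lower bound also rests on duality,
applied to the approximation of $1/s$ on an interval. Their estimator
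weights each count by means of a derivative at zero of a Chebyshev
polynomial, and we use those weights below. Linear functionals of
univariate Poisson mixtures were treated by Cavalier and Hengartner
\cite{CavalierHengartner2009}. For general mixtures, Polyanskiy and Wu
\cite{PolyanskiyWu2019} express the minimax risk of a linear functional
through a modulus of continuity, which must then be evaluated in each
model.

Our lower bound draws instead on binomial mixtures. A mixture with $k$
trials reveals only $k$ moments of the mixing law. This classical fact
underlies Link's nonidentifiability examples in capture--recapture
\cite{Link2003} and the lower bound of Tian, Kong and Valiant
\cite{TianKongValiant2017}. Lee and Kennedy \cite{LeeKennedy2026} exploit
it with perturbations built from orthogonal polynomials. Such polynomials
also have a long record in Poisson demixing
\cite{Hengartner1997,RoueffRyden2005}.

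The main contribution of this paper is a simpler proof of \eqref{eq:main}.
We keep from \cite{Ali2026} the Chebyshev polynomial, the choice of
degrees, and the comparison of two laws with binary $U$ and a common
marginal for $S$. We write the two laws down explicitly, so that their
targets can be read from a geometric series. Thinning turns the experiment
into a multinomial one in which they are exactly indistinguishable. No
extremal problem has to be solved and no distance between count laws has to
be computed. On the upper side, the variance bound takes one line. The only
outside facts needed are Poisson thinning and the defining identity of the
Chebyshev polynomials.

A second contribution is that the testing and adaptation theorems of
\cite{Ali2026} follow quickly from the same constructions. Because our
estimator averages bounded variables, adaptation no longer requires a
median-of-means step.

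Section~\ref{sec:model} gives the thinning representation, and
Section~\ref{sec:minimax} gives the two constructions and the main theorem.
Section~\ref{sec:adaptation} treats testing and adaptation, and
Section~\ref{sec:discussion} concludes. The proofs are in
Appendix~\ref{app:proofs}.

\section{Model and thinning representation}\label{sec:model}

Write $Y=(X_1,X_2)$ for a generic observation and $D=X_1+X_2$ for its
total. We use two descriptions of \eqref{eq:model}. Both follow from the
fact that independently labelling a Poisson number of points yields
independent Poisson counts of the labels \cite{Kingman1993}.

The first description serves the upper bound:
\begin{equation}\label{eq:splitting}
D\mid(S,U)\sim\Pois(S),\qquad X_1\mid(D,S,U)\sim\operatorname{Bin}(D,U).
\end{equation}

The second serves the lower bound. Draw $N\sim\Pois(b)$ independently of
$(S,U)$, and let each of $N$ points be of type one, of type two, or
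discarded:
\begin{equation}\label{eq:thinning}
(X_1,X_2,N-D)\mid(N,S,U)\sim
\operatorname{Mult}\left(N;\ \frac{SU}b,\ \frac{S(1-U)}b,\ 1-\frac Sb\right).
\end{equation}
Then $Y$ has the law prescribed by \eqref{eq:model}. The unobserved number
$N$ has the same distribution for every $Q$.

\section{Sharp logarithmic minimax bounds}\label{sec:minimax}

\subsection{Risk and weighted proportions}\label{subsec:upper}

With the infimum running over all estimators based on $Y_1,\ldots,Y_n$, let
\[
R_n^*(a,b)=\inf_{\widehat\theta}\sup_{Q\in\mathcal Q(a,b)}
\E_Q\bigl[(\widehat\theta-\theta(Q))^2\bigr].
\]
Throughout, $m\ge1$ is an integer and
\[
r=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad
\lambda=-\log r,\qquad
L_n=\frac{\log n}{\log\log n}\quad(n\ge3).
\]

The Chebyshev polynomial $T_m$ is defined by
$T_m\{(x+x^{-1})/2\}=(x^m+x^{-m})/2$. In particular
$T_m(\cos t)=\cos mt$, so $T_m$ is bounded by one on $[-1,1]$ and has all
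its $m$ zeros there. Put
\[
p_m(s)=T_m\left(\frac{a+b-2s}{b-a}\right)\Big/\,
T_m\left(\frac{a+b}{b-a}\right).
\]
Since $(a+b)/(b-a)=(r+r^{-1})/2$, the denominator is at least $r^{-m}/2$.
Hence
\begin{equation}\label{eq:chebyshev}
\max_{[a,b]}|p_m|\le2r^m,\qquad
p_m(s)=\prod_{j=1}^m\left(1-\frac s{s_j}\right)
\quad\text{with all }s_j\in[a,b].
\end{equation}

Let $w_d=p_m^{(d)}(0)$, so that $w_0=1$ and $w_d=0$ for $d>m$. The numbers
$1-w_d$ are the weights of Wu and Yang \cite{WuYang2019}. We apply them to
the observed proportions:
\begin{equation}\label{eq:estimator}
Z_i=(1-w_{D_i})\frac{X_{i1}}{D_i},\qquad
\widehat\theta_{n,m}=\frac1n\sum_{i=1}^nZ_i.
\end{equation}
A unit with $D_i=0$ has weight zero, and we set $Z_i=0$ for it.
Lemma~\ref{lem:upper} shows that the risk of this estimator is at most
$4r^{2m}+4(1+bm/a^2)^m/n$.

\subsection{Explicit lower bound and sharp exponent}\label{subsec:lower}

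Parametrize $[a,b]$ by
\[
s(t)=\frac{a+b}2-\frac{b-a}2\cos t,\qquad 0\le t\le\pi.
\]
With $c=(\sqrt a+\sqrt b)^2/4$, we have $s(t)=c(1-2r\cos t+r^2)$ and
$\sqrt{ab}=c(1-r^2)$. The reciprocal of $s(t)$ is thus a multiple of the
Poisson kernel of the disc, and a geometric series gives
\begin{equation}\label{eq:kernel}
\frac{\sqrt{ab}}{s(t)}
=\operatorname{Re}\frac{1+re^{it}}{1-re^{it}}
=1+2\sum_{k\ge1}r^k\cos kt.
\end{equation}
It follows that $h(t)=\sqrt{ab}/\{\pi s(t)\}$ is a probability density on
$[0,\pi]$ and that $\int_0^\pi h(t)\cos mt\,dt=r^m$.

For $\sigma\in\{-1,0,1\}$, let $Q_\sigma\in\mathcal Q(a,b)$ be the law of
$(S,U)$ when
\begin{equation}\label{eq:laws}
\Psi\sim h,\qquad S=s(\Psi),\qquad
U\mid\Psi\sim\operatorname{Bernoulli}\left(\frac{1+\sigma\cos m\Psi}2\right).
\end{equation}
The corresponding targets are
\begin{equation}\label{eq:gap}
\theta(Q_\sigma)=\frac{1+\sigma r^m}2.
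\end{equation}
Lemma~\ref{lem:lower} shows that a unit with $N\le m$ in
\eqref{eq:thinning} carries no information about $\sigma$. When $m$ is a
little larger than $L_n$, all $n$ units are of this kind with high
probability, and the risk is at least of order $r^{2m}$. This matches the
upper bound.

\begin{theorem}[{Ali \cite[Theorem~3.1]{Ali2026}}]\label{thm:minimax}
Let $0<a<b<\infty$ be fixed. Then
\[
\lim_{n\to\infty}\frac{-\log R_n^*(a,b)}{L_n}=2\lambda
=2\log\left(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\right).
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:proofs}.

\begin{remark}
The extremal measure of \cite{Ali2026} separates the two targets by
$2r^m/(1+r^{2m})$, whereas \eqref{eq:laws} separates them by $r^m$.
Dispensing with duality thus costs less than a factor of two in the
separation, which does not affect the exponent.
\end{remark}

\section{Covariance testing and adaptive estimation}\label{sec:adaptation}

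This section recovers the other two principal results of \cite{Ali2026}.
It is not needed for Theorem~\ref{thm:minimax}.

\subsection{Testing the latent covariance}

Let $C(Q)=\Cov_Q(S,U)$, and let $\mathcal Q_0(a,b)$ be the subclass of
$\mathcal Q(a,b)$ on which $C(Q)=0$. The pooled share
$\theta_R(Q)=\E_Q[X_1]/\E_Q[D]$ satisfies
\begin{equation}\label{eq:ratio}
\theta_R(Q)-\theta(Q)=C(Q)/\E_Q[S].
\end{equation}
It is estimated by $\widehat\theta_{R,n}=\sum_iX_{i1}/\sum_iD_i$, with
$0/0=0$. We test for zero covariance by comparing this ratio with
\eqref{eq:estimator}. For a test $\phi_n\in\{0,1\}$ and $\rho>0$, put
\[
\mathcal E_n(\phi_n,\rho)
=\sup_{Q\in\mathcal Q_0(a,b)}\Pr\nolimits_Q(\phi_n=1)
+\sup_{Q\in\mathcal Q(a,b):\,|C(Q)|\ge\rho}\Pr\nolimits_Q(\phi_n=0),
\]
with $\sup\emptyset=0$.

\begin{theorem}[{Ali \cite[Theorem~4.1]{Ali2026}}]\label{thm:testing}
As $n\to\infty$, the quantity
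$\inf_{\phi_n}\mathcal E_n(\phi_n,e^{-\kappa\lambda L_n})$ tends to $0$ for
each fixed $\kappa\in(0,1)$, and to $1$ for each fixed $\kappa>1$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:proofs}.

\subsection{Adaptation by projection}

Let $m_n=\lfloor L_n\rfloor$, and let $\overline\theta_n$ be the point of
$[0,1]$ nearest to $\widehat\theta_{n,m_n}$. Define
$\widehat\theta_n^{\mathrm{ad}}$ as the point of
\[
I_n=[\,\overline\theta_n-3r^{m_n},\ \overline\theta_n+3r^{m_n}\,]
\]
nearest to $\widehat\theta_{R,n}$. Limiting the distance from a safe
estimator in this way is a classical device
\cite{EfronMorris1971,Bickel1984}. The existence of an estimator with the
two properties below is \cite[Theorem~4.2]{Ali2026}.

\begin{theorem}\label{thm:adaptive}
For fixed $0<a<b<\infty$,
\begin{align*}
\sup_{Q\in\mathcal Q_0(a,b)}
\E_Q\bigl[(\widehat\theta_n^{\mathrm{ad}}-\theta(Q))^2\bigr]&=O(n^{-1}),\\
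\sup_{Q\in\mathcal Q(a,b)}
\E_Q\bigl[(\widehat\theta_n^{\mathrm{ad}}-\theta(Q))^2\bigr]
&=O(e^{-2\lambda L_n}).
\end{align*}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:proofs}.

\section{Discussion}\label{sec:discussion}

The proof accounts separately for the two factors of the exponent
$2\lambda L_n$. The scale $L_n$ is the size of the largest of $n$
independent Poisson variables, and it limits the number of latent moments
that the sample can reflect. The constant $\lambda$ is the exponential
decay rate of the cosine coefficients of $1/s(t)$, and it measures how much
of the target those moments leave undetermined. As in \cite{Ali2026}, the
endpoints $a$ and $b$ are known, and the risk is determined only on the
logarithmic scale. Its order up to constant factors is not addressed here.

\appendix
\section{Proofs of the theorems and auxiliary bounds}\label{app:proofs}

\begin{lemma}[Upper bound]\label{lem:upper}
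Let $B_m=(1+bm/a^2)^m$. For every $Q\in\mathcal Q(a,b)$,
\[
|\E_Q[Z_i]-\theta(Q)|\le2r^m,\qquad \E_Q[Z_i^2]\le4B_m.
\]
Hence the risk of $\widehat\theta_{n,m}$ is at most $4r^{2m}+4B_m/n$.
\end{lemma}

\begin{proof}
Drop the index $i$. By \eqref{eq:splitting},
$\E[Z\mid D,S,U]=(1-w_D)U$. This holds also when $D=0$, because $w_0=1$.
Since $\sum_dw_ds^d/d!=p_m(s)$, averaging over $D$ gives
\[
\E[Z\mid S,U]=U-Ue^{-S}p_m(S),
\]
and the bias bound follows from \eqref{eq:chebyshev}.

Expanding the product in \eqref{eq:chebyshev} gives
$|w_d|/d!\le\binom md a^{-d}$, and therefore also $|w_d|\le(m/a)^d$. Using
each bound once, together with $\Pr(D=d)\le b^d/d!$, we get
\[
\E_Q[w_D^2]\le\sum_{d=0}^m\frac{w_d^2\,b^d}{d!}
\le\sum_{d=0}^m\binom md\left(\frac{bm}{a^2}\right)^d=B_m.
\]
Finally, $Z^2\le2+2w_D^2$ and $B_m\ge1$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
Generate the $n$ units independently by \eqref{eq:thinning} with mixing law
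$Q_\sigma$, and let $A=\{\max_iN_i\le m\}$. Then neither $\Pr(A)$ nor the
conditional law of $(Y_1,\ldots,Y_n)$ given $A$ depends on $\sigma$.
Moreover,
\[
R_n^*(a,b)\ge\tfrac14r^{2m}\Pr(A),\qquad \Pr(A)\ge1-n(e^b/m)^m.
\]
\end{lemma}

\begin{proof}
Fix $k\le m$ and $y\in\mathbb N_0^2$, and let
$f_u(s)=\Pr(Y=y\mid N=k,S=s,U=u)$. By \eqref{eq:thinning}, $f_u$ is a
polynomial of degree at most $k$. At $s=0$ every point is discarded,
whatever the value of $u$, so $f_1(0)=f_0(0)$. Thus
$f_1(s)-f_0(s)=s\,q(s)$ for a polynomial $q$ of degree less than $m$.
By \eqref{eq:laws}, the probability $\Pr_{Q_\sigma}(Y=y\mid N=k)$ is affine
in $\sigma$, with slope
\[
\frac12\int_0^\pi s(t)\,q(s(t))\cos(mt)\,h(t)\,dt
=\frac{\sqrt{ab}}{2\pi}\int_0^\pi q(s(t))\cos mt\,dt=0.
\]
The integral vanishes because $q(s(t))$ is a linear combination of the
functions $\cos jt$ with $0\le j<m$. Since the pairs $(N_i,Y_i)$ are
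independent and each $N_i$ is $\Pois(b)$, the first assertion follows.

By \eqref{eq:gap}, every estimator satisfies
\[
(\widehat\theta-\theta(Q_1))^2+(\widehat\theta-\theta(Q_{-1}))^2
\ge\tfrac12r^{2m}.
\]
Integrate this against the common conditional law given $A$ and multiply by
$\Pr(A)$. The risks at $Q_1$ and $Q_{-1}$ then sum to at least
$\frac12r^{2m}\Pr(A)$, so one of them is at least $\frac14r^{2m}\Pr(A)$.
The bound on $\Pr(A)$ follows from a union bound and
$\Pr(N>m)\le\E[m^{N-m}]=e^{b(m-1)}m^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $m_n=\lfloor L_n\rfloor$ and $K=1+b/a^2$. Since
$B_{m_n}\le(KL_n)^{L_n}$ and $(\log n)^{L_n}=n$,
\begin{equation}\label{eq:variance}
\frac{B_{m_n}}{n\,r^{2m_n}}
\le\left(\frac K{r^2\log\log n}\right)^{L_n}\le e^{-L_n}
\end{equation}
for all large $n$. Lemma~\ref{lem:upper} then gives
$R_n^*(a,b)\le8r^{2m_n}$.

Next fix $\gamma>1$ and take $m=\lceil\gamma L_n\rceil$. Then
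$m\log m=(\gamma+o(1))\log n$ and $m=o(\log n)$, so
\begin{equation}\label{eq:tail}
n(e^b/m)^m=n^{1-\gamma+o(1)}\longrightarrow0.
\end{equation}
With Lemma~\ref{lem:lower}, we obtain for all large $n$
\[
\tfrac18r^{2\lceil\gamma L_n\rceil}\le R_n^*(a,b)\le8r^{2\lfloor L_n\rfloor}.
\]
All limit points of $-\log R_n^*(a,b)/L_n$ therefore lie in
$[2\lambda,2\gamma\lambda]$. Letting $\gamma\downarrow1$ proves the
theorem.
\end{proof}

The rest of the appendix concerns Section~\ref{sec:adaptation} only.

\begin{lemma}[Ratio estimator]\label{lem:ratio}
For every $Q\in\mathcal Q(a,b)$,
\[
\E_Q\bigl[(\widehat\theta_{R,n}-\theta_R(Q))^2\bigr]
\le\frac{4(b+b^2)}{a^2n}.
\]
\end{lemma}

\begin{proof}
Let $\widehat\eta$ and $\widehat\mu$ be the sample means of $X_1$ and $D$,
with expectations $\eta$ and $\mu\ge a$. We always have
$\widehat\eta=\widehat\theta_{R,n}\widehat\mu$, so
\[
\mu\{\widehat\theta_{R,n}-\theta_R(Q)\}
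=(\widehat\eta-\eta)-\widehat\theta_{R,n}(\widehat\mu-\mu).
\]
Now use $0\le\widehat\theta_{R,n}\le1$ and $\E[X_1^2]\le\E[D^2]\le b+b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
Put $\rho_n=e^{-\kappa\lambda L_n}=r^{\kappa L_n}$, and suppose first that
$\kappa<1$. By \eqref{eq:ratio}, \eqref{eq:variance} and
Lemmas~\ref{lem:upper} and~\ref{lem:ratio}, the statistic
$\Delta_n=\widehat\theta_{R,n}-\widehat\theta_{n,m_n}$ estimates
$C(Q)/\E_Q[S]$ with mean squared error $O(r^{2L_n})$, uniformly in $Q$.
That quantity is zero under the null, and at least $\rho_n/b$ in absolute
value under the alternative. By Markov's inequality, the test
$\mathbf1\{|\Delta_n|>\rho_n/(2b)\}$ has total error
$O(r^{2L_n}/\rho_n^2)\to0$.

Now let $\kappa>1$. Choose $\gamma\in(1,\kappa)$ and
$m=\lceil\gamma L_n\rceil$. Since $s(t)h(t)$ is constant, under $Q_\sigma$
we have $\E[S]=\sqrt{ab}$ and $\E[SU]=\sqrt{ab}/2$. Hence
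$C(Q_\sigma)=-\sigma\sqrt{ab}\,r^m/2$ by \eqref{eq:gap}. So $Q_0$ lies in
the null, and $Q_1$ lies in the alternative for large $n$. By
Lemma~\ref{lem:lower}, the errors of any test at these two laws sum to at
least $\Pr(A)$, which tends to one by \eqref{eq:tail}. A constant test has
total error at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Write $m=m_n$ and $\theta=\theta(Q)$. Bernstein's inequality
\cite[Chapter~2]{BoucheronLugosiMassart2013} states that the average of $n$
independent centred variables, each bounded in absolute value by $M$ and of
variance at most $v$, exceeds $t$ in absolute value with probability at
most $2\exp\{-nt^2/(2v+2Mt/3)\}$.

For $d\le m$ we have $|w_d|\le(m/a)^d\le B_m$, so $|Z_i|\le2B_m$. We may
therefore apply the inequality to $Z_i-\E_Q[Z_i]$ with $M=v=4B_m$ and
$t=r^m$. Together with the bias bound and \eqref{eq:variance}, it gives
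\[
\Pr\nolimits_Q(\theta\notin I_n)
\le\Pr\nolimits_Q\bigl(|\widehat\theta_{n,m}-\theta|>3r^m\bigr)
\le2\exp\left(-\frac{nr^{2m}}{11B_m}\right)
\le2\exp\left(-\frac{e^{L_n}}{11}\right)\le\frac1n
\]
for all large $n$, uniformly in $Q$.

If $\theta\in I_n$, the error of $\widehat\theta_n^{\mathrm{ad}}$ is at
most the length of $I_n$, and also at most
$|\widehat\theta_{R,n}-\theta|$. In every case
$\widehat\theta_n^{\mathrm{ad}}$ lies between $\overline\theta_n$ and
$\widehat\theta_{R,n}$, hence in $[0,1]$. Thus
\[
\E_Q\bigl[(\widehat\theta_n^{\mathrm{ad}}-\theta)^2\bigr]
\le\min\Bigl\{36r^{2m},\
\E_Q\bigl[(\widehat\theta_{R,n}-\theta)^2\bigr]\Bigr\}+\frac1n.
\]
The first term of the minimum gives the bound over $\mathcal Q(a,b)$. On
$\mathcal Q_0(a,b)$ we have $\theta=\theta_R(Q)$, and the second term is
$O(n^{-1})$ by Lemma~\ref{lem:ratio}.
\end{proof}

\end{document}
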